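# A Complete Class of Extraction Policies for Singular Control Problems with Tipping Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource whose reserves follow a diffusion is degraded when they first fall below an unobserved tipping point. Décamps, Gensbittel, Mariotti, and Villeneuve solved the associated singular control problem for a concave drift and a known law with a Lipschitz density and a decreasing reverse hazard rate. We remove these conditions, including knowledge of the law, while keeping the slope of the drift below the discount rate. Suppose that the resource is worth keeping at low levels, that a higher tipping point is harmful, and that overshooting it does not pay. We show that the payoff of any policy is dominated, for all positions of the tipping point at once, by a uniform limit of payoffs of policies that reflect the reserves at a nondecreasing function of their running minimum. Under the same conditions, we solve the problem for every law, with an exact criterion for the existence of an optimal control, and we obtain a saddle point for convex ambiguity criteria such as minimax regret. For a known law and any continuous nonnegative continuation value, we characterize the value by a non-local integral equation.

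## 1 Introduction

A fishery, an aquifer, or a financial institution may be damaged for good once its reserves drop below some critical level. That level is usually discovered only by reaching it. As the event occurs at most once, there are few data from which to estimate its law. It is therefore useful to know which features of a good extraction policy do not depend on that law.

Décamps, Gensbittel, Mariotti, and Villeneuve [6] study a decision maker (dm) who extracts from diffusive reserves until they cross a random level $Y$, and who then receives a continuation value $U$. Their main result [6, Propositions 6–7] gives the value and an optimal or $\varepsilon$-optimal policy, built from a boundary that depends on the running minimum of the reserves. It requires a known law with a positive Lipschitz density and a decreasing reverse hazard rate, a concave drift, and a smooth concave $U$ with $U'\ge1$.

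We strengthen this result in three ways. Throughout, the slope of the drift stays below the discount rate, as in [6] (Assumption 1). The first two results also use Assumption 2, which is weaker than the conditions placed on $U$ in [6].

The first and main result involves no law at all. Let $\eta(y)$ be the optimal extraction threshold when the tipping point is known to be $y$. To any control, possibly randomized, there corresponds a nondecreasing boundary between $\eta(0)$ and $\eta$ that does at least as well *for every position of the tipping point* (Proposition 5). The payoff of a boundary is attained within $O(1/n)$, uniformly, by a control with $n$ thresholds. No smaller closed class of payoffs has this property. When the law is ambiguous, the optimal boundary is the one that is optimal for a least favorable law (Proposition 4). For minimax regret, under a further nondegeneracy condition, that law has an isolated atom and thus lies outside the scope of [6] (Proposition 6).

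The second result solves the problem for an arbitrary known law (Propositions 2–3). We give a necessary and sufficient condition for an optimal control to exist, and we prove its uniqueness until tipping is certain. Non-existence is announced in [6], but the formal results there stop at $\varepsilon$-optimality.

The third result drops Assumption 2 when the law is known (Proposition 7). It covers total collapse, $U\equiv0$. The non-local boundary condition identified in [6], which holds automatically in the case solved there, then affects the value.

**Related Literature.** Unknown thresholds with deterministic dynamics go back to Kemp [10]; see also Tsur and Zemel [15]. Horst, Qiu, and Yang [9] study learning about the distribution of an unknown stock. Our fixed-threshold functions are those of Shreve, Lehoczky, and Gaver [14].

Apart from [6], the closest work is that of Ferrari and Rodosthenous [7], on the singular control of a diffusion and its running infimum. Our way of netting out overshoots corresponds to their treatment of jumps. Boundaries defined by an ode also appear in De Angelis, Ekström, and Olofsson [5]. Each of these papers treats one given reward functional.

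Strong solutions for reflection at a function of the running minimum are constructed in [6] under a slope condition at the diagonal. Dai, Guan, Liang, and Luo [4] treat boundaries with Lipschitz constant below one, and Costantini and Kurtz [3] study weak solutions in cusps. Proposition 1 constructs, in the Brownian filtration, the largest controlled process that respects an arbitrary positive nondecreasing boundary.

The use of Bayes rules and their limits to obtain a complete class is due to Wald [16]. The criteria of Section 4.4 are those of Savage [13], Gilboa and Schmeidler [8], and Maccheroni, Marinacci, and Rustichini [12]. Formulas of type (7) below go back to Lehoczky [11], and Avram and Goreac [1] use such formulas to optimize within a class of drawdown policies.

Section 2 sets up the model, and Section 3 develops the tools. Section 4 contains the main results. One longer proof is deferred to the Appendix.

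## 2 Problem Formulation

**The Reserve Process.** Fix an initial level $x>0$, a discount rate $r>0$, and a Brownian motion $B$ on a filtered probability space satisfying the usual conditions. The filtration may be larger than that of $B$, so that controls can be randomized. The following assumption is always in force.

**Assumption 1.** *The drift $\mu$ and the volatility $\sigma>0$ are Lipschitz on $[0,\infty)$. Moreover, $\mu$ is $\mathcal C^1$ with $\gamma:=r-\sup\mu'>0$. The continuation value $U:[0,\infty)\to[0,\infty)$ is continuous.*

We extend $\mu$ affinely, and $\sigma$ as a constant, to the negative half-line. We write $\mathcal Lh:=\mu h'+\frac12\sigma^2h''$ and $u(z):=U(z)-z$.

**Controls.** A control is an adapted, nondecreasing, right-continuous process $L$ with $L_{0-}=0$. The reserves solve
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t-dL_t,\qquad X_{0-}=x.\tag{1}$$
Let $M_t:=\inf_{s\le t}X_s$ and $\tau_y:=\inf\{t\ge0:X_t\le y\}$. The control is *admissible* if $X_{\tau_0}=0$ on $\{\tau_0<\infty\}$. Terms multiplied by $e^{-r\tau}$ vanish on $\{\tau=\infty\}$.

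**Tipping Points.** The *profile* of an admissible control is its payoff as a function of the tipping point:
$$J^L(y):=\mathbb E\Big[\int_{[0,\tau_y]}e^{-rs}\,dL_s+e^{-r\tau_y}U(X_{\tau_y})\Big],\qquad y\in[0,x).\tag{2}$$
As in [6], a tipping point at or above $x$ is observed before any action is taken. We place all such points at $x$ and set $J^L(x):=U(x)$.

**The Tipping-Point Problem.** Let $\mathcal P$ be the weakly compact set of laws on $[0,x]$. For $F\in\mathcal P$, write $F(m):=F([0,m])$ and $y_F:=\min\operatorname{supp}F$. If the tipping point is independent of the filtration and has law $F$, the value is
$$V(F):=\sup_L\int J^L\,dF,\tag{3}$$
where $L$ ranges over admissible controls. The quantity $\overline V(x)$ of [6] is (3) for the law of $Y\wedge x$. The quantity $V(x,m)$ of [6] is $\mathbb P[Y\le m]$ times (3) for the law of $Y$ given $Y\le m$.

## 3 Dynamic Programming

### 3.1 Fixed Thresholds

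For functions of two variables, primes denote derivatives in the first one. For $c\in\mathbb R$, let $g(\cdot,c)$ solve $\mathcal Lg=rg$ on $(-\infty,c]$ with $g(c,c)=1$ and $g'(c,c)=0$, and let $g(\cdot,c):=1$ on $[c,\infty)$. With $G:=1-\mu'/r\ge\gamma/r$, define
$$w(z,c):=\frac{\mu(z)}r-\int_z^cG(s)g(z,s)\,ds,\tag{4}$$
$$\lambda:=-\frac{g'}{g},\qquad \rho:=w'+\lambda w,\qquad \ell(z,a,c):=w'(z,c)+\lambda(z,a)w(z,c)-\rho(z,a).\tag{5}$$

**Lemma 1.** *The following holds:*

(i) *$w(\cdot,c)$ is $\mathcal C^2$, with $w'\ge1$ and $(\mathcal L-r)w=0$ on $(-\infty,c]$. For $z\ge c$, we have $w(z,c)=z-c+\mu(c)/r$ and $(\mathcal L-r)w(z,c)\le-\gamma(z-c)$.*

(ii) *$\partial_cw=-Gg\le-\gamma/r$ and $\partial_cw'=\lambda Gg$. Hence $w(z,c)=v$ has a unique solution $c=\beta(z,v)$, and $\beta$ is continuous.*

(iii) *$\lambda(z,c)=0$ and $\rho(z,c)=1$ for $c\le z$, and $\partial_c\lambda(z,c)>0$ for $c>z$. Both $\lambda$ and $\rho$ are continuous, and are Lipschitz in $c$ on compact sets.*

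(iv) *We have*
$$\ell(z,a,c)=\int_a^cG(s)g(z,s)[\lambda(z,s)-\lambda(z,a)]\,ds\ge0,\tag{6}$$
*with $\ell(z,a,c)=0$ if and only if $a\vee z=c\vee z$.*

**Proof.** Let $S$ be a scale function. On $(-\infty,c)$ we have $(g'/S')'=2rg/(\sigma^2S')$, so that $g\ge1$ and $g'\le0$. Differentiating (4) gives
$$w'=1-\int_z^cG(s)g'(z,s)\,ds,\qquad w''=-\int_z^{c\vee z}G(s)g''(z,s)\,ds.$$
Claims (i) and (ii) follow.

Let $\psi$ and $\phi$ be the increasing and decreasing positive solutions of $\mathcal Lh=rh$ [2, II.10], and let $\omega:=\psi'\phi-\phi'\psi>0$. For $z<c$,
$$g(z,c)=\frac{\psi'(c)\phi(z)-\phi'(c)\psi(z)}{\omega(c)},\qquad \partial_c\lambda(z,c)=\frac{2r\,\omega(z)}{\sigma^2(c)\,\omega(c)\,g(z,c)^2}.$$
This proves (iii). Finally, $\ell(z,a,a)=0$, and (ii) gives $\partial_c\ell$, whence (iv). ∎

For a bounded Borel function $a$ on $[0,x]$, set $\bar a(m):=a(m)\vee m$ and
$$q_a(y):=\exp\Big(-\int_y^x\lambda(m,a(m))\,dm\Big),\quad D_a(y):=\int_y^xq_a(m)\rho(m,a(m))\,dm,\quad J_a:=D_a+q_aU.\tag{7}$$
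These continuous functions depend on $a$ only through $\bar a$. By Lemma 1(iii),
$$\|q_a-q_{a_1}\|_\infty+\|D_a-D_{a_1}\|_\infty\le C\|\bar a-\bar a_1\|_{L^1},\tag{8}$$
where $C$ depends on $a$ and $a_1$ only through a common bound.

### 3.2 A Verification Lemma

For an admissible control and $y\in[0,x]$, define
$$q(y):=\mathbb E[e^{-r\tau_y}],\qquad j(y):=\mathbb E[e^{-r\tau_y}\mathbf 1_{X_{\tau_y}<y}],$$
$$D(y):=\mathbb E\Big[\int_{[0,\tau_y]}e^{-rs}\,dL_s-e^{-r\tau_y}(y-X_{\tau_y})\Big].$$
Thus $D$ measures extraction net of the overshoot. We have $q(x)=1$, $D(x)=0$, and
$$J^L(y)=D(y)+yq(y)+\mathbb E[e^{-r\tau_y}u(X_{\tau_y})],\qquad y<x.\tag{9}$$
If $X$ is bounded above before $\tau_y$, integration by parts yields
$$D(y)+yq(y)=x+\mathbb E\int_0^{\tau_y}e^{-rs}[\mu(X_s)-rX_s]\,ds.\tag{10}$$

The next lemma involves neither $F$ nor $U$.

**Lemma 2.** *For every admissible control, $q$ is positive, and $q$ and $D$ are Lipschitz. For $0\le y<z\le x$ and $c\in\mathbb R$,*
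$$\begin{aligned}D(y)-D(z)&+\gamma\,\mathbb E\int_{\tau_z}^{\tau_y}e^{-rs}(X_s-c)^+\,ds+\int_y^zj(m)[w'(m,c)-1]\,dm\\&\le q(z)w(z,c)-q(y)w(y,c).\end{aligned}\tag{11}$$
*Consequently, for almost every $m$ and all $c$,*
$$-D'(m)\le q(m)w'(m,c)+q'(m)w(m,c)-j(m)[w'(m,c)-1].\tag{12}$$

**Proof.** Write $w:=w(\cdot,c)$, and let $\xi_y$ be the random variable whose expectation is $D(y)$. On $\{\tau_z=\infty\}$ we have $\xi_y=\xi_z$. On $\{\tau_z<\infty\}$, view $X\vee y$ on $[\tau_z,\tau_y]$ as a controlled process that starts from $z$ with the initial extraction $z-(X_{\tau_z}\vee y)$. Its total discounted extraction is $\xi_y-\xi_z\ge0$.

Apply Itô's formula to $e^{-rt}w$ along this process. By Lemma 1(i), the drift is at most $-\gamma e^{-rt}(X_t-c)^+$, and continuous extraction lowers $w$ at least one for one. A jump lowers $w$ by its size plus the integral of $w'-1\ge0$ over the levels crossed. Every $m\in(y,z)$ with $X_{\tau_m}<m$ is crossed by the jump at time $\tau_m$.

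Now localize the stochastic integral, bound the terminal value of $w$ below by $w(y)$, and take expectations. Monotone and bounded convergence give (11). The case $z=x$ shows that $D$ is finite.

Next, $e^{-r(t\wedge\tau_y)}\phi(X_{t\wedge\tau_y}\vee y)$ is a bounded submartingale, because extraction raises $\phi$. Hence $q(y)\phi(y)\ge q(z)\phi(z)$. As $q$ is nondecreasing, it is positive and Lipschitz. As $D$ is nonincreasing, (11) shows that $D$ is Lipschitz too. Dividing (11) by $z-y$ gives (12) at every Lebesgue point of $j$ at which $q$ and $D$ are differentiable. ∎

### 3.3 Reflection at a Moving Boundary

A *staircase control* is built from a partition $x=m_0>\dots>m_n=0$. On reaching $m_{i-1}$, it does one of two things.

- It reflects the reserves at a constant $c_i\ge m_{i-1}$ until they reach $m_i$. We then set $a:=c_i$ on the cell $(m_i,m_{i-1}]$.
- It extracts $m_{i-1}-m_i$ at once. We then set $a(m):=m$ on that cell.

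**Lemma 3.** *A staircase control satisfies $(q,D)=(q_a,D_a)$.*

**Proof.** Consider the diffusion reflected at $c$ and started from $z\le c$. Itô's formula for $g(\cdot,c)$ and $w(\cdot,c)$ gives, for $y\le z$,
$$\mathbb E[e^{-r\tau_y}]=\frac{g(z,c)}{g(y,c)}=\exp\Big(-\int_y^z\lambda(m,c)\,dm\Big),$$
$$\mathbb E\int_0^{\tau_y}e^{-rs}\,dL_s=w(z,c)-\frac{g(z,c)}{g(y,c)}\,w(y,c)=\int_y^z\frac{g(z,c)}{g(m,c)}\,\rho(m,c)\,dm.$$
On a cell crossed by a jump, $q$ is constant and $D'=-q$. The strong Markov property joins the cells. ∎

Let $b:[0,x]\to(0,\infty)$ be nondecreasing and right-continuous. Let $L^{b,n}$ be the staircase control with $n$ equal cells that reflects at $c_i:=\bar b(m_{i-1})$ in each of them, and let $a_n$ be the corresponding step function. Define
$$\pi_b(y):=\sup\{m\in[0,y):b(m)>m\},\qquad\pi_b(0):=0.$$

**Proposition 1.** *There is an admissible control $L^b$, adapted to the augmented filtration of $B$, whose reserves $X^b$ and running minimum $M^b$ satisfy the following:*

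(i) *$X^b\le\bar b(M^b)$ before $\tau_0$. If another control satisfies $X\le\bar b(M)$ before a stopping time $\zeta\le\tau_0$, then $X\le X^b$ before $\zeta$.*

(ii) *For $L^b$, we have $(q,D)=(q_b,D_b)$. For each $y\in[0,x)$, $X^b_{\tau_y}=\pi_b(y)$ a.s. on $\{\tau_y<\infty\}$.*

(iii) *$\|J^{L^{b,n}}-J_b\|_\infty\le C/n$, where $C$ depends on $b$ only through an upper bound.*

The proof is in the Appendix. Claim (i) says that $L^b$ keeps the reserves as high as the boundary allows. By (ii) and (9),
$$J^{L^b}(y)=J_b(y)-q_b(y)[u(y)-u(\pi_b(y))],\qquad y<x.\tag{13}$$
The two profiles can differ because $L^b$ jumps across the intervals on which $b$ lies below the diagonal, whereas $L^{b,n}$ descends them continuously.

## 4 Optimal Resource Extraction

### 4.1 Assumptions

Let $\eta(y):=\beta(y,U(y))$, which is a continuous function. The next assumption is used in Sections 4.2–4.4.

**Assumption 2.** *The functions $u$ and $\eta$ are nondecreasing on $[0,x]$, and $\mu(0)>rU(0)$.*

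The last condition is equivalent to $\eta(0)>0$. Monotonicity of $u$ says that overshooting does not pay. Proposition 3 will give $V(\delta_y)=w(x,\eta(y))$, so monotonicity of $\eta$ says that a higher tipping point is weakly worse.

Assumption 2 follows from Assumptions 3–4 of [6]. There $U'\ge1$, and $\eta$ is the threshold shown in [6, Proposition 2(iv)] to increase on an interval $[0,\overline x]$. Beyond $\overline x$, we have $U(y)=y-\overline x+\mu(\overline x)/r$, so that $\eta(y)=\overline x$.

Our class of boundaries and the corresponding class of profiles are
$$\mathcal B:=\{b:[0,x]\to\mathbb R\text{ nondecreasing, right-continuous}:\eta(0)\le b\le\eta\},\qquad\mathcal J:=\{J_b:b\in\mathcal B\}.$$
By Helly's selection theorem and (8), $\mathcal J$ is compact for the uniform norm. By (13), its elements are nonnegative.

### 4.2 The Free Boundary

For $F\in\mathcal P$, consider the equation
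$$F(m)w(m,b(m))=\int_{[0,m]}U\,dF+\int_0^mF(s)w'(s,b(s))\,ds,\qquad m\in[0,x].\tag{14}$$

**Proposition 2.** *Under Assumption 2, equation (14) has a unique bounded Borel solution $b_F$ that equals $\eta$ on $\{F=0\}$. This solution belongs to $\mathcal B$ and satisfies $b_F(y_F)=\eta(y_F)$. It is constant on every interval on which $F$ is constant and positive.*

**Proof.** The proof has two parts.

*Part I: Uniqueness.* By Lemma 1(ii), $|w'(s,c_1)-w'(s,c_2)|\le K|w(s,c_1)-w(s,c_2)|$ on compact sets, where $K$ bounds $\lambda$. For two solutions $b_1$ and $b_2$, Gronwall's lemma then gives $F(m)|w(m,b_1(m))-w(m,b_2(m))|=0$. The same argument gives the last claim, since constants solve the differential form of (14) where $F$ is constant.

*Part II: Existence.* Suppose first that $F$ has finite support. Take $b=\eta$ up to and including the first atom, and keep $b$ constant between atoms. At each later atom $y$, define $b(y)$ by
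$$F(y)w(y,b(y))=F(y-)w(y,b(y-))+F(\{y\})w(y,\eta(y)).\tag{15}$$
Then (14) holds. As $w(y,\cdot)$ is strictly decreasing, $b(y)$ lies between $b(y-)$ and $\eta(y)$. By induction, $b\in\mathcal B$.

In general, let $F_n:=\lfloor nF\rfloor/n$, which has finite support and converges uniformly to $F$. A subsequence of $(b_{F_n})$ converges pointwise to a nondecreasing $b$ with $\eta(0)\le b\le\eta$. By bounded convergence, $b$ satisfies (14). That equation shows that $b$ is right-continuous on $\{F>0\}$, and that there
$$|w(m,b(m))-U(y_F)|\le\sup_{[y_F,m]}|U-U(y_F)|+C(m-y_F).$$
Hence $b(m)\to\eta(y_F)$ as $m$ decreases to $y_F$ within $\{F>0\}$. Resetting $b:=\eta$ on $\{F=0\}$ therefore yields an element of $\mathcal B$. ∎

### 4.3 Solution for an Arbitrary Law

**Proposition 3.** *Under Assumption 2, let $F\in\mathcal P$ and $b:=b_F$.*

(i) *$V(F)=w(x,b(x))=\int J_b\,dF$, and $L^{b,n}$ is $C/n$-optimal. For $a\in\mathcal B$,*
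$$V(F)-\int J_a\,dF=\int_0^xF(m)q_a(m)\ell(m,a(m),b(m))\,dm,\tag{16}$$
*which vanishes if and only if $\bar a=\bar b$ on $[y_F,x)$.*

(ii) *An optimal control exists if and only if*
$$u(\pi_b(y))=u(y)\quad\text{for $F$-almost every }y\in[0,x).\tag{17}$$
*In that case $L^b$ is optimal, and every optimal control satisfies $X=X^b$ on $[0,\tau_{y_F})$.*

**Proof.** We proceed in three steps.

*Step 1: The value.* Let $L$ be admissible. Integrate $q(m)F(m)w(m,b(m))$ by parts using (14), and note that $\int D\,dF=-\int_0^xFD'\,dm$. Together with (9), this gives
$$\begin{aligned}w(x,b(x))-\int J^L\,dF={}&\int_0^xF(m)\big[q(m)w'(m,b(m))+q'(m)w(m,b(m))+D'(m)\big]\,dm\\&+\int_{[0,x)}\mathbb E\big[e^{-r\tau_y}\{u(y)-u(X_{\tau_y})\}\big]\,dF(y).\end{aligned}\tag{18}$$
Both terms are nonnegative, by (12) and Assumption 2. Taking $L=L^a$ and using (13), we find that $w(x,b(x))-\int J_a\,dF$ equals the right-hand side of (16). This vanishes for $a=b$. Claim (i) now follows from Proposition 1(iii), Lemma 1(iv), and right-continuity. By (13), $L^b$ is optimal if (17) holds.

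*Step 2: Necessity of (17).* Let $L$ be optimal, so that both terms in (18) vanish. By (12), for almost every $m>y_F$, the point $b(m)$ minimizes $c\mapsto q(m)w'(m,c)+q'(m)w(m,c)$, and the minimum is $-D'(m)$. The derivative of this map is $Gg\,(q\lambda-q')$. Hence $q'=q\lambda(m,b(m))$ and $-D'=q\rho(m,b(m))$, that is,
$$(q,D)=(q_b,D_b)\quad\text{on }[y_F,x].\tag{19}$$

For $y\in[y_F,x)$, let $p:=\pi_b(y)\vee y_F$. Then $q(p)=q(y)$, so that $\tau_p=\tau_y$ and $X_{\tau_y}\le p$ a.s. on $\{\tau_y<\infty\}$. As $q>0$ and the second term in (18) vanishes, $u(p)=u(y)$ for $F$-almost every such $y$.

It remains to consider the case $\pi_b(y)<y_F$. For $m\in(\pi_b(y),y_F)$, we have $\eta(m)=b(m)\le m$, and thus $u(m)=\mu(\eta(m))/r-\eta(m)$. This expression is nonincreasing in $m$. So $u$ is constant on $[\pi_b(y),y_F]$, and (17) holds.

*Step 3: Uniqueness.* Let $L$ be optimal. Apply (11) on each cell of $L^{b,n}$, truncated at $y_F$, with $c=c_i$. Summing and using (19), we get
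$$\gamma\,\mathbb E\int_0^{\tau_{y_F}}e^{-rs}[X_s-a_n(M_s)]^+\,ds\le\int_{y_F}^xq_b(m)\ell(m,b(m),a_n(m))\,dm.$$
As $a_n\to\bar b$, the right-hand side tends to zero. By Fatou's lemma, $X_s\le\bar b(M_s)$ for almost every $s<\tau_{y_F}$. This extends to all $s<\tau_{y_F}$, because $X$ is right-continuous and $\bar b(M)$ is nonincreasing.

Proposition 1(i) now gives $X\le X^b$ before $\tau_{y_F}$. The hitting times of $y_F$ by the two processes are thus ordered, and they coincide by (19). Since $z\mapsto\mu(z)-rz$ is strictly decreasing, (10) and (19) force $X=X^b$ before $\tau_{y_F}$. ∎

**Comparison with [6].** Under the assumptions of [6], let $W$ be the candidate value function defined there, and let $\overline m$ be the first point at which its boundary meets the diagonal. For $s\le\overline m$, $W(\cdot,s)$ is $F(s)w(\cdot,b(s))$, and the Neumann condition on the diagonal is the derivative of (14). For $s>\overline m$, the proof of [6, Proposition 4] shows that $rW(s,s)\ge\mu(s)F(s)$, so (14) continues to hold with $b(s)\le s$. Proposition 3 therefore recovers the value in [6], with $\pi_b(y)=y\wedge\overline m$.

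Let $u^*$ be the first point at which $U'=1$, and let $[0,\overline y]$ be the support of $Y$. By (17), an optimal control exists from the state $(x,m)$ of [6] if and only if
$$\overline m\ge\min\{u^*,m,\overline y\}.$$

### 4.4 Solution When the Law Is Unknown

Let $\kappa:\mathcal P\to(-\infty,\infty]$ be convex, lower semicontinuous, and not identically infinite. The dm commits at time $0$ to a control, and evaluates its profile by
$$\Gamma_\kappa(J):=\inf_{F\in\mathcal P}\Big\{\int J\,dF+\kappa(F)\Big\}.$$
This includes the worst case over a closed convex set of laws, relative-entropy penalties, and minimax regret.

**Proposition 4.** *Under Assumption 2,*
$$\sup_L\Gamma_\kappa(J^L)=\max_{b\in\mathcal B}\Gamma_\kappa(J_b)=\min_{F\in\mathcal P}\{V(F)+\kappa(F)\}.\tag{20}$$
*Let $b$ attain the maximum and $F$ the minimum. Then $\bar b=\bar b_F$ on $[y_F,x)$, the law $F$ attains the infimum defining $\Gamma_\kappa(J_b)$, and $L^{b,n}$ is $C/n$-optimal.*

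**Proof.** By Proposition 3, $V(F)=\max_{J\in\mathcal J}\int J\,dF$. So $V$ is lower semicontinuous, and the minimum $v^*$ in (20) is attained. Clearly $\Gamma_\kappa(J^L)\le v^*$. As $\Gamma_\kappa$ is 1-Lipschitz, Proposition 1(iii) reduces (20) to finding $J\in\mathcal J$ with $\Gamma_\kappa(J)\ge v^*$.

Fix $\varepsilon\in(0,1)$ and write $F^\varepsilon:=(1-\varepsilon)F+\varepsilon\delta_0$. Let $P$ minimize $V(F^\varepsilon)+(1-\varepsilon)\kappa(F)$, and call the minimum $v_\varepsilon$. Since profiles are nonnegative, $v_\varepsilon\ge(1-\varepsilon)v^*$. As $P^\varepsilon$ charges $0$, Proposition 3(i) shows that exactly one $J^\varepsilon\in\mathcal J$ maximizes $\int J\,dP^\varepsilon$.

Let $\kappa(Q)<\infty$. For $t\in(0,1)$, set $P_t:=(1-t)P+tQ$, and let $J_t\in\mathcal J$ be optimal for $P_t^\varepsilon$. By convexity of $\kappa$,
$$v_\varepsilon\le\int J_t\,dP_t^\varepsilon+(1-\varepsilon)\kappa(P_t)\le(1-t)v_\varepsilon+t\Big[\int J_t\,dQ^\varepsilon+(1-\varepsilon)\kappa(Q)\Big].$$
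The bracket is thus at least $v_\varepsilon$. As $t\to0$, every limit point of $(J_t)$ is optimal for $P^\varepsilon$, and hence equals $J^\varepsilon$. Therefore
$$\int J^\varepsilon\,dQ+\kappa(Q)\ge v^*-\frac{\varepsilon}{1-\varepsilon}J^\varepsilon(0).$$
Since $Q$ is arbitrary, any limit point $J$ of $(J^\varepsilon)$ as $\varepsilon\to0$ satisfies $\Gamma_\kappa(J)\ge v^*$.

Finally, for optimal $b$ and $F$, we have $v^*\le\int J_b\,dF+\kappa(F)\le V(F)+\kappa(F)=v^*$. The remaining claims follow from Propositions 3(i) and 1(iii). ∎

We can now state the main result.

**Proposition 5.** *Under Assumption 2, the following holds:*

(i) *For every admissible control $L$, there exists $b\in\mathcal B$ such that*
$$J^L(y)\le J_b(y)\quad\text{for all }y\in[0,x].$$
*In particular, $J^L\le J^{L^{b,n}}+C/n$, with $C$ independent of $L$. If $u$ is constant on $[\eta(0)\wedge x,x]$, then $J^L\le J^{L^b}$.*

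(ii) *For every real functional $\Gamma$ on bounded Borel functions that is nondecreasing and continuous for the uniform norm, $\sup_L\Gamma(J^L)=\max_{b\in\mathcal B}\Gamma(J_b)$.*

(iii) *If a closed subset of $\mathcal J$ contains an upper bound for the profile of each admissible control, then it equals $\mathcal J$.*

**Proof.** (i) Let $\hat J:=D+qU$. This function is continuous by Lemma 2, and $\hat J\ge J^L$ by (9). The first term on the right-hand side of (18) equals $V(F)-\int\hat J\,dF$, which is therefore nonnegative for every $F$.

Apply Proposition 4 with $\kappa(F):=-\int\hat J\,dF$. It yields $b\in\mathcal B$ such that $\int(J_b-\hat J)\,dF\ge0$ for all $F$. Taking Dirac masses gives $J_b\ge\hat J\ge J^L$. The other two statements follow from Proposition 1(iii) and from (13), since $\pi_b(y)\ge y\wedge\eta(0)$.

(ii) Combine (i), Proposition 1(iii), and the compactness of $\mathcal J$.

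(iii) Call $b\in\mathcal B$ *simple* if it has finitely many values and $b(y)<\eta(y)$ at each of its jumps. For such a $b$, put a unit mass at $0$. At the successive jumps $y$, put the masses
$$F(\{y\}):=F(y-)\,\frac{w(y,b(y-))-w(y,b(y))}{w(y,b(y))-U(y)}>0,$$
and normalize. By (15), $b=b_F$, and $y_F=0$.

Let $\mathcal K$ be a closed subset as in the statement. It contains an upper bound for each $J^{L^{b,n}}$, and hence, by compactness, some $J\ge J_b$. Then $J$ is optimal for $F$, so $J=J_b$ by Proposition 3(i). Finally, any $b\in\mathcal B$ is the uniform limit of the simple boundaries $\eta(0)+(\lfloor n[b-\eta(0)]\rfloor-1)^+/n$. By (8), $\mathcal K=\mathcal J$. ∎

Thus dms with different beliefs, or different attitudes toward ambiguity, can all confine their search to $\mathcal B$. None of them gains from randomizing, or from using any feature of the past other than the running minimum.

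**Minimax Regret.** A dm with no prior may minimize the largest loss relative to knowing the tipping point. This corresponds to $\kappa(F)=-\int w(x,\eta(y))\,dF(y)$. By (16) with $F=\delta_y$, the regret of $b\in\mathcal B$ is
$$R_b(y):=w(x,\eta(y))-J_b(y)=\int_y^xq_b(m)\ell(m,b(m),\eta(y))\,dm.\tag{21}$$

**Proposition 6.** *Under Assumption 2, suppose that $U$ is $\mathcal C^1$ and $\eta'(0)>0$. Let $b$ minimize $\max R_b$ over $\mathcal B$, let $F$ attain the minimum in (20), and let $S:=\arg\max R_b$.*

(i) *$F$ is carried by $S$, and $0$ is an atom of $F$ that is isolated in its support. Moreover, $\bar b=\bar b_F$ on $[0,x)$, so that $\bar b$ is the same on $[0,x)$ for all minimizers.*

(ii) *$\bar b$ is continuous on $[0,x)$, and $b_F$ is locally constant outside $S$. For $y\in S\cap(0,x)$,*
$$\ell(y,b(y),\eta(y))=\eta'(y)G(\eta(y))\Big[g(y,\eta(y))-\frac{g(x,\eta(y))}{q_b(y)}\Big].\tag{22}$$

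*Conversely, if a law $F$ is carried by $\arg\max R_{b_F}$, then $b_F$ is a minimizer.*

**Proof.** (i) Proposition 4 gives $F(S)=1$, so $y_F\in S$, and $\bar b=\bar b_F$ on $[y_F,x)$. We have $\max R_b>0$. Otherwise, (21) would give $\eta(y)\vee m=\eta(0)\vee m$ for almost every $m>y$, which fails for small $y>0$.

Suppose that $y_F>0$. For $m\in[y_F,x)$, we have $\bar b(m)\ge\eta(y_F)\vee m$. The inequality is strict on a set of positive measure, because $R_b(y_F)>0$. By (6),
$$\ell(m,b(m),\eta(0))-\ell(m,b(m),\eta(y_F))=\int_{\eta(0)}^{\eta(y_F)}G(s)g(m,s)[\lambda(m,b(m))-\lambda(m,s)]\,ds.$$
This is nonnegative, and it is positive on that set. Hence $R_b(0)>R_b(y_F)$, which contradicts $y_F\in S$. So $y_F=0$.

By the implicit function theorem, $\eta$ is $\mathcal C^1$ and $U'(y)=w'(y,\eta(y))-G(\eta(y))g(y,\eta(y))\eta'(y)$. Differentiating (7) then gives the one-sided derivatives
$$R_b'(y\pm)=\eta'(y)G(\eta(y))\big[q_b(y)g(y,\eta(y))-g(x,\eta(y))\big]-q_b(y)\ell(y,b(y\pm),\eta(y)).\tag{23}$$
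Since $b\ge\eta(0)$ and $R_b(0)>0$,
$$q_b(0)<\exp\Big(-\int_0^x\lambda(m,\eta(0))\,dm\Big)=\frac{g(x,\eta(0))}{g(0,\eta(0))}.$$
Thus $R_b'(0+)<0$, and $0$ is isolated in $S$. As $0\in\operatorname{supp}F\subset S$, it is an atom.

(ii) Outside $S$, $b_F$ is locally constant by Proposition 2. At $y\in S\cap(0,x)$, we have $R_b'(y-)\ge0\ge R_b'(y+)$. By (23),
$$\ell(y,\bar b(y-),\eta(y))\le\ell(y,\bar b(y),\eta(y)).$$
By (6), $\ell(y,\cdot,\eta(y))$ is strictly decreasing on $[y,\eta(y)\vee y]$. Hence $\bar b(y-)=\bar b(y)$ and $R_b'(y)=0$, which is (22).

For the converse, note that $\max R_{b_F}=\int R_{b_F}\,dF\le\int R_a\,dF\le\max R_a$ for every $a\in\mathcal B$. ∎

The condition $\eta'(0)>0$ holds under Assumptions 3–4 of [6]. Indeed, $h:=w(\cdot,\eta(0))-U$ is nonnegative and vanishes at $0$, and $(\mathcal L-r)h(0)<0$ by [6, Lemma 2]. This forces $h'(0)>0$, and $h'(0)$ is a positive multiple of $\eta'(0)$.

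### 4.5 General Continuation Values

We now drop Assumption 2 and fix $F\in\mathcal P$. Overshooting may then be profitable, so the dm must also choose which intervals to cross by a jump.

Let $H(s,v):=w'(s,\beta(s,v))\ge1$. For a bounded Borel function $\Phi\ge0$ on $[0,x]$, define
$$k_\Phi(s):=F(s)\big[H(s,\Phi(s)/F(s))-1\big],$$
with $k_\Phi:=0$ on $\{F=0\}$. A *plan* $\Pi$ for $[0,m)$ is a finite, possibly empty, family of disjoint intervals $[z_i,z_i')\subset[0,m)$. Let $p_\Pi(s):=z_i$ on $[z_i,z_i')$, and $p_\Pi(s):=s$ elsewhere. Set
$$\theta_\Pi(ds):=\mathbf 1_{s\notin\cup\Pi}\,k_\Phi(s)\,ds+u(p_\Pi(s))\,dF(s),\qquad\mathcal T\Phi(m):=mF(m-)+\sup_\Pi\theta_\Pi([0,m)).$$

**Proposition 7.** *Under Assumption 1 alone, $\mathcal T$ has a unique bounded nonnegative Borel fixed point $\Phi$, which is the uniform limit of $\mathcal T^n0$. Moreover,*
$$V(F)=\Phi(x)+U(x)F(\{x\}),$$
*and the supremum in (3) can be restricted to staircase controls.*

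**Proof.** We proceed in three steps.

*Step 1: The fixed point.* By Lemma 1, $\partial_vH(s,v)=-\lambda(s,\beta(s,v))$. For $v\ge0$, its absolute value is at most $K:=\max_s\lambda(s,\beta(s,0))$. In particular, $0\le k_\Phi\le F\max_sH(s,0)$.

Write $\Psi(m)$ for the supremum defining $\mathcal T\Phi(m)$. Extending and restricting plans gives, for $y<z$,
$$\max\Big\{\int_y^zk_\Phi\,ds+\int_{[y,z)}u\,dF,\ u(y)F([y,z))\Big\}\le\Psi(z)-\Psi(y)\le\int_y^zk_\Phi\,ds+\|u\|_\infty F([y,z)),$$
where the norm is taken on $[0,x]$. Hence $\Psi(m)=\nu([0,m))$ for a finite signed measure $\nu$ on $[0,x)$. This measure satisfies
$$\nu\ge k_\Phi\,ds+u\,dF,\qquad\nu(I)\ge u(\min I)F(I)\tag{24}$$
for every interval $I\subset[0,x)$ that has a smallest element.

It follows that $\mathcal T\Phi$ is Borel and that $0\le\mathcal T\Phi\le CF$. Moreover, $|\mathcal T\Phi_1-\mathcal T\Phi_2|(m)\le K\int_0^m|\Phi_1-\Phi_2|\,ds$. Picard iteration gives the unique fixed point.

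From now on, $\Phi$ is this fixed point and $k:=k_\Phi$. Let $b(m):=\beta(m,\Phi(m)/F(m))$ on $\{F>0\}$, and $b:=0$ elsewhere. Then $b$ is bounded. For any Lipschitz $q$ with $q(x)=1$, integration by parts gives
$$\Phi(x)=\int_0^x(q'\Phi+qF)\,dm+\int_{[0,x)}mq(m)\,dF(m)+\int q\,d\nu.\tag{25}$$

*Step 2: Upper bound.* Let $L$ be admissible. Taking $c=b(m)$ in (12) yields $-FD'\le q'\Phi+qF+(q-j)k$ almost everywhere. By (9) and (25),
$$\int_{[0,x)}J^L\,dF-\Phi(x)\le\mathbb E\int_{[0,x)}e^{-r\tau_m}\big[\mathbf 1_{X_{\tau_m}=m}k(m)\,dm+u(X_{\tau_m})\,dF(m)-\nu(dm)\big].$$
Fix a path. The levels $m$ with $X_{\tau_m}<m$ lie in countably many disjoint intervals $I_t:=\{m\in[0,x):\tau_m=t\}$, where $t$ is a jump time and $\min I_t=X_t$. On $I_t$ the discount factor is constant, and the bracket has total mass $u(X_t)F(I_t)-\nu(I_t)\le0$. At all other levels that are reached, $X_{\tau_m}=m$, and the bracket is a nonpositive measure by (24). Hence $\int_{[0,x)}J^L\,dF\le\Phi(x)$.

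*Step 3: Lower bound.* Choose a plan for $[0,x)$ with $(\nu-\theta_\Pi)([0,x))<\varepsilon$. Lowering the endpoints $z_i'$ slightly preserves this inequality. We may thus assume that they are not atoms of $F$ and that the intervals have disjoint closures in $[0,x)$.

Let $a(m):=m$ on $\cup\Pi$, and $a:=b$ elsewhere. Take staircase controls that jump from each $z_i'$ to $z_i$ and reflect elsewhere, with uniformly bounded step functions converging to $\bar a$ in $L^1$. They satisfy $X_{\tau_y}=p_\Pi(y)$ for $F$-almost every $y<x$. By Lemma 3, (8), and (9), their payoffs on $[0,x)$ converge to
$$\int_0^xF(m)q_a(m)\rho(m,a(m))\,dm+\int_{[0,x)}q_a(y)[y+u(p_\Pi(y))]\,dF(y).$$
The first integrand equals $q_a'\Phi+q_aF+\mathbf 1_{m\notin\cup\Pi}\,q_ak$ almost everywhere. By (25), the limit is therefore $\Phi(x)-\int q_a\,d(\nu-\theta_\Pi)$.

By (24), $\nu-\theta_\Pi$ is a nonnegative measure outside $\cup\Pi$. It also gives nonnegative mass to each interval of $\Pi$, on which $q_a$ is constant. As $0<q_a\le1$, the limit exceeds $\Phi(x)-\varepsilon$. ∎

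**Example.** Let $U\equiv0$ and $F=\delta_y$, with $0<y<x$. The fixed point vanishes on $[0,y]$ and equals $w(m,\beta(y,y))$ for $m>y$. The supremum is approached by the plans $\{[0,y+\varepsilon)\}$, which liquidate the reserves just before they tip. Hence $V(F)=w(x,\beta(y,y))$. By (11), a control that never overshoots earns at most $w(x,\beta(y,0))$, which is strictly less.

## 5 Concluding Remarks

Under Assumptions 1–2, the form of optimal extraction does not depend on what the dm believes about the tipping point. Beliefs only select a boundary in $\mathcal B$, through (14) when the law is known and through (20) when it is ambiguous.

Two questions remain open. Without Assumption 2, we have obtained the value and $\varepsilon$-optimal controls for a known law, but neither a complete class nor an existence criterion. We have also kept the condition $\sup\mu'<r$ throughout. Without it, a single threshold need not suffice even when the tipping point is known.

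## Appendix

**Proof of Proposition 1.** The control $L^{b,n}$ is continuous, so its profile is $J_{a_n}$ by Lemma 3 and (9). As $\bar b$ is nondecreasing, $\|a_n-\bar b\|_{L^1}\le x\bar b(x)/n$. Claim (iii) follows from (8).

For (i) and (ii), let $n$ range over the powers of 2. Extend $b$ and $a_n$ by the constant $b(0)$ to $(-\infty,0]$. Let $L^{b,n}$ reflect at $b(0)$ once $0$ has been reached, and regard $(-\infty,0]$ as a last cell. The functions $a_n$ are nondecreasing, and they decrease to $\bar b$ as $n$ grows. Denote the corresponding processes and hitting times by $X^n$, $M^n$, and $\tau^n_y$. We have $X^n\le a_n(M^n)$, and $\mathbb E[e^{-r\tau_y^n}]=q_{a_n}(y)$ for all real $y\le x$.

*Step 1: Comparison.* We claim that if a controlled process satisfies $X\le a_n(M)$ before a stopping time $\zeta$, then $X\le X^n$ before $\zeta$.

We argue cell by cell, starting from $X_0\le x=X_0^n$. Suppose that the inequality holds up to $\tau^n_{m_{i-1}}$. From then on, and before $\zeta$, we have $M\le m_{i-1}$ and hence $X\le c_i$. Apply Itô's formula to $[(X-X^n)^+]^3$ until $\tau^n_{m_i}\wedge\zeta$. The terms due to $L$ are nonpositive. The term due to $L^{b,n}$ vanishes, since this control acts only when $X^n=c_i\ge X$. The remaining drift is at most $C[(X-X^n)^+]^3$ by the Lipschitz conditions. Localization and Gronwall's lemma prove the claim.

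*Step 2: The limit.* By Step 1, $X^{2n}\le X^n$. Likewise, each $X^n$ dominates the diffusion reflected at $b(0)$, whose supremum norm on bounded time intervals is square integrable. Also $X^n\le\bar b(x)$. Let $Z$ be the pointwise limit of $(X^n)$.

By dominated convergence and Doob's inequality, the integrals in (1) converge a.s. locally uniformly along a subsequence. Hence $L^{b,n}_t$ converges, for all $t$, to the nondecreasing process
$$x+\int_0^t\mu(Z_s)\,ds+\int_0^t\sigma(Z_s)\,dB_s-Z_t.$$
Let $L^b$ be its right-continuous version, and let $X^b_t:=Z_{t+}\le Z_t$. The processes $X^b$ and $Z$ differ at countably many times at most. Thus $X^b$ solves (1) with the control $L^b$, which is adapted to the augmented filtration of $B$.

*Step 3: Hitting times.* Let $\tau_y$ refer to $X^b$, and let $T_y$ be the decreasing limit of $\tau^n_y$. Then $\mathbb E[e^{-rT_y}]=q_b(y)$ and $\tau_y\le T_y$.

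Let $y<y'<x$. On $\{\tau_y<\infty\}$, we have $Z_t<y'$ for all $t>\tau_y$ close enough to $\tau_y$. For such $t$, we have $X^n_t<y'$ for large $n$, so $T_{y'}\le\tau_y$. Therefore
$$q_b(y)\le\mathbb E[e^{-r\tau_y}]\le q_b(y').$$
Letting $y'\downarrow y$ gives $q(y)=q_b(y)$, and $\tau_y=T_y$ a.s. For $y\ge0$, bounded convergence in (10) then gives $D(y)=\lim D_{a_n}(y)=D_b(y)$.

*Step 4: Overshoots.* Fix $y\in[0,x)$. As $q_b$ is constant on $[\pi_b(y),y]$, we have $\tau_{\pi_b(y)}=\tau_y$ a.s. Hence $X^b_{\tau_y}\le\pi_b(y)$ on $\{\tau_y<\infty\}$.

Conversely, take a real $z<y$ with $b(z)>z$, and choose $z'\in(z,y\wedge b(z))$. After $\tau^n_{z'}$, the process $X^n$ is uncontrolled until it leaves $(z,b(z))$. Let $T>0$ be the exit time from this interval of the uncontrolled diffusion started from $z'$. Then
$$\mathbb P[\tau^n_{z'}<\infty,\ \tau^n_z<\tau^n_{z'}+\varepsilon]\le\mathbb P[T<\varepsilon].$$
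Let $n\to\infty$, using Step 3 and Fatou's lemma, and then let $\varepsilon\to0$. We obtain $\tau_z>\tau_{z'}$ a.s. on $\{\tau_{z'}<\infty\}$. This excludes $X^b_{\tau_y}\le z$. Letting $z$ approach $\pi_b(y)$ along a sequence of such points proves (ii). The case $y=0$ shows that $L^b$ is admissible.

*Step 5: Maximality.* If $X\le\bar b(M)$ before $\zeta$, Step 1 gives $X\le Z$ before $\zeta$. By right-continuity, $X\le X^b$ before $\zeta$.

It remains to bound $X^b$. The bound is clear if $M^b_t=x$. Otherwise, let $M^b_t<m\le x$ and $s>t$. For large $n$ we have $M^n_s<m$, and hence $X^n_s\le a_n(m)$. Thus $Z_s\le\bar b(m)$. Letting $s\downarrow t$ and $m\downarrow M^b_t$ gives $X^b_t\le\bar b(M^b_t)$, which completes the proof of (i). ∎
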